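# Exact Conditions for Fractional Differentiability of Lyapunov Functions along Motions of Fractional Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks which functions $V$ of the state preserve, under superposition, the classes in which motions of systems of an order $\alpha\in(0,1)$ are sought. A function $V:\mathbb R^n\to\mathbb R$ preserves the class of functions with an essentially bounded Caputo derivative if and only if it is continuous and a Dini integral of its local best affine approximations is locally bounded. The same criterion holds for continuous Caputo derivatives. For convex $V$, it means local boundedness of a Riesz (for $n=1$, logarithmic) potential of $\Delta V$. For summable derivatives the question is settled in the scalar case: a continuous function $V:\mathbb R\to\mathbb R$ preserves $I^\alpha(L^1)$ if and only if it is a difference of two Lipschitz convex functions. The best constant in the corresponding estimate is found. Neither the criteria nor this constant depend on $\alpha$.

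## Introduction

The Lyapunov method for fractional order systems relies on the inequality
$$
({}^CD^\alpha V(x))(t)\le\langle\nabla V(x(t)),({}^CD^\alpha x)(t)\rangle,
$$
where $V$ is convex and $x(\cdot)$ is a motion. It was first obtained for differentiable motions (see, e.g., [2, 7]). Gomoyunov [11, Lemma 3.1] extended it to functions with an essentially bounded fractional derivative, as the motions of conflict-controlled systems require. His lemma also asserts that $V(x(\cdot))$ has an essentially bounded fractional derivative. The assumptions are that $V$ is convex and $\nabla V$ is locally Lipschitz.

The present paper finds exactly for which $V$ this second assertion is true. The same question is considered for motions with a continuous derivative, described by Vainikko [16], and for motions with a summable derivative, used by Idczak and Kamocki [12].

The closest earlier statement is due to Tuan and Trinh. In the proof of [15, Theorem 3] (arXiv version), continuity of ${}^CD^\alpha V(x)$ is inferred from continuity of ${}^CD^\alpha x$ for any convex differentiable $V$. Example 2 below shows that this step fails, although the inequality remains true almost everywhere.

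The theory of superposition operators does not supply the answer either. On Hölder spaces, and on Bessel potential spaces with $1<p<\infty$, of an order less than one, a Lipschitz condition on $V$ is enough (see [4, 5]). The classes studied here correspond to the endpoints $p=\infty$ and $p=1$, where it is not. The nearest analogues of our results concern other spaces. A logarithmic condition on second differences arises for the Zygmund class [4], and the condition $V''\in L^1$ arises for $W^{2,1}(\mathbb R^d)$, $d\ge3$ [3]. Differences of convex functions are the functions that turn a scalar Brownian motion into a semimartingale [8].

Sect. 1 collects facts about truncated Marchaud derivatives. Sect. 2 gives the criterion for bounded and for continuous derivatives, in any dimension and without a priori assumptions on $V$, together with an exact chain rule. Sect. 3 specializes it to convex functions. Sect. 4 treats summable derivatives, where the criterion and the best constant are obtained for continuous $V$ and $n=1$. Examples are in Sect. 5, and Sect. 6 concludes.

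## 1. Notations, Definitions and Preliminary Results

Fix $\alpha\in(0,1)$, $T>0$ and $n\in\mathbb N$. Let $B(a,r)$ be the closed Euclidean ball with center $a$ and radius $r$. The spaces $L^p$ and the norms $\|\cdot\|_p$ refer to $[0,T]$ unless stated otherwise. The letter $C$ denotes positive constants that depend only on $\alpha$.

The Riemann–Liouville integral is
$$
(I^\alpha\varphi)(t)=\frac1{\Gamma(\alpha)}\int_0^t\frac{\varphi(\tau)}{(t-\tau)^{1-\alpha}}\,d\tau .
$$

**Definition 1.1.** The class $X_\infty(\mathbb R^n)$ consists of the functions $x(t)=x_0+(I^\alpha\varphi)(t)$, $t\in[0,T]$, with $x_0\in\mathbb R^n$ and $\varphi\in L^\infty$. The subclass $X_C(\mathbb R^n)$ corresponds to continuous $\varphi$. In both cases $\varphi$ is the Caputo derivative ${}^CD^\alpha x$.

Whenever $x=x_0+I^\alpha\varphi$, we put $\varphi(t)=0$ and $x(t)=x_0$ for $t<0$. The superposition $V(x)$ is extended accordingly.

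**Definition 1.2.** With $c_\alpha=\alpha/\Gamma(1-\alpha)$, the truncated Marchaud derivatives are
$$
(M_{\varepsilon,\sigma}y)(t)=c_\alpha\int_\varepsilon^\sigma\frac{y(t)-y(t-s)}{s^{1+\alpha}}\,ds,\qquad M_\varepsilon=M_{\varepsilon,\infty}.
$$

Note that $M_{\varepsilon,\sigma}=M_\varepsilon-M_\sigma$, and that $(M_{\varepsilon,\sigma}y)(t)$ involves only the values of $y$ on $[t-\sigma,t]$.

**Proposition 1.1.** *The following statements hold.*

*(A.1) If $x=x_0+I^\alpha\varphi$ with $\varphi\in L^1$, then $\|M_\varepsilon x\|_1\le\|\varphi\|_1$, and $M_\varepsilon x\to\varphi$ in $L^1$ as $\varepsilon\downarrow0$.*

*(A.2) If moreover $\varphi\in L^\infty$, then, with $H=2/\Gamma(1+\alpha)$, for all $t\in[0,T]$ and $0<s\le\sigma$,*
$$
\|x(t)-x(t-s)\|\le H\|\varphi\|_\infty s^\alpha,\qquad\|(M_{s,\sigma}x)(t)\|\le H\|\varphi\|_\infty .
$$

*(A.3) If $y\in L^1$ is extended to $t<0$ by a constant $y_0$ and $M_\varepsilon y\to\psi$ in $L^1$, then $y=y_0+I^\alpha\psi$ almost everywhere.*

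*(A.4) A Lipschitz function $x$ belongs to $X_C(\mathbb R^n)$, and ${}^CD^\alpha x=M_0x$.*

*Proof.* By [14, §6.1],
$$
(M_\varepsilon I^\alpha\varphi)(t)=\int_0^\infty\mathcal K(\xi)\varphi(t-\varepsilon\xi)\,d\xi,\qquad
\mathcal K(\xi)=\frac{\sin\pi\alpha}{\pi}\,\frac{\xi^\alpha-(\xi-1)_+^\alpha}{\xi},
$$
where $\mathcal K\ge0$ and $\int_0^\infty\mathcal K=1$. This gives (A.1) and, since $H\ge2$, the second inequality in (A.2). The first one is the usual Hölder estimate for $I^\alpha$.

The convolution operators $M_\varepsilon$ and $I^\alpha$ commute. Hence $I^\alpha M_\varepsilon y=M_\varepsilon I^\alpha(y-y_0)\to y-y_0$ in $L^1$, which yields (A.3). Statement (A.4) follows from ${}^CD^\alpha x=I^{1-\alpha}\dot x$ by integration by parts. $\square$

## 2. Motions with a Bounded or Continuous Derivative

For a continuous function $V:\mathbb R^n\to\mathbb R$, let
$$
E(a,r)=\min_{\ell\text{ affine}}\ \max_{z\in B(a,r)}|V(z)-\ell(z)|,\qquad
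J(a,\rho)=\int_0^\rho\frac{E(a,r)}{r^2}\,dr .
$$
The ratios $E(a,r)/r$ are the flatness coefficients familiar from the work of Dorronsoro [10] and Jones [13], where their squares are summed. Consider the condition

**(J)** $V$ is continuous, and $J(\cdot,1)$ is bounded on every bounded subset of $\mathbb R^n$.

Since $E(a,r)\le\max_{B(a,r)}|V|$, the number $1$ may be replaced by any $\rho>0$. Condition (J) holds, for instance, if $\nabla V$ is locally Dini continuous.

If $V$ is differentiable, $x\in X_\infty(\mathbb R^n)$ and $y=V(x)$, put
$$
R_{\varepsilon,\sigma}(t)=c_\alpha\int_\varepsilon^\sigma\frac{V(x(t-s))-V(x(t))-\langle\nabla V(x(t)),x(t-s)-x(t)\rangle}{s^{1+\alpha}}\,ds .
$$
As in [9, 15], we then have the identity
$$
(M_{\varepsilon,\sigma}y)(t)=\langle\nabla V(x(t)),(M_{\varepsilon,\sigma}x)(t)\rangle-R_{\varepsilon,\sigma}(t).\tag{2.1}
$$

**Theorem 2.1.** *For an arbitrary function $V:\mathbb R^n\to\mathbb R$, the following statements are equivalent:*

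*(a) $V(x)\in X_\infty(\mathbb R)$ for every $x\in X_\infty(\mathbb R^n)$;*

*(b) $V(x)\in X_C(\mathbb R)$ for every $x\in X_C(\mathbb R^n)$;*

*(c) $V(x)\in X_\infty(\mathbb R)$ for every $x\in X_C(\mathbb R^n)$;*

*(d) condition (J) holds.*

*In this case $V$ is differentiable everywhere and $\nabla V$ is locally bounded. For any $x\in X_\infty(\mathbb R^n)$, the limit $R(t)=\lim_{\varepsilon\downarrow0}R_{\varepsilon,\infty}(t)$ exists for every $t\in[0,T]$, and*
$$
({}^CD^\alpha V(x))(t)=\langle\nabla V(x(t)),({}^CD^\alpha x)(t)\rangle-R(t)\quad\text{for a.e. }t,\tag{2.2}
$$
$$
|R(t)|\le Cw\,J(x(t),2wT^\alpha),\qquad w=H\|{}^CD^\alpha x\|_\infty .\tag{2.3}
$$

Each of (a) and (b) implies (c). The remaining assertions are proved in three stages.

### 2.1. Affine Approximation

Given $a\in\mathbb R^n$ and $r_0>0$, put $r_k=2^{-k}r_0$ and $E_k=E(a,r_k)$. Let $\ell_k$ be a best affine approximation of $V$ on $B(a,r_k)$, and let $p_k=\nabla\ell_k$. Then
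$$
|V(a+h)-V(a)-\langle p_k,h\rangle|\le2E_k,\qquad\|h\|\le r_k .\tag{2.4}
$$
Since $E(a,\cdot)$ is nondecreasing,
$$
J(a,r_0)\le\sum_{k\ge0}\frac{E_k}{r_k}\le2J(a,2r_0).\tag{2.5}
$$

**Proposition 2.1.** *Under (J), the function $V$ is differentiable everywhere, $\nabla V$ is locally bounded, and*
$$
\sum_{k\ge0}\|p_k-p_{k+1}\|\le8J(a,2r_0),\qquad\lim_{k\to\infty}p_k=\nabla V(a).\tag{2.6}
$$

*Proof.* On $B(a,r_k/2)$ we have $|\ell_k-\ell_{k+1}|\le2E_k$. Hence $\|p_k-p_{k+1}\|\le4E_k/r_k$, and (2.5) gives the inequality in (2.6). Let $p=\lim p_k$. For $r_{k+1}<\|h\|\le r_k$, inequality (2.4) yields
$$
|V(a+h)-V(a)-\langle p,h\rangle|\le\big(4E_k/r_k+\|p_k-p\|\big)\|h\| .
$$
The factor in parentheses tends to zero, so $p=\nabla V(a)$. Taking $r_0=1$, we get $\|p\|\le2\max_{B(a,1)}|V|+8J(a,2)$. $\square$

### 2.2. Sufficiency

The numerator in $R_{\varepsilon,\sigma}$ will not be estimated by its absolute value. Instead, each time scale receives its own slope $p_k$, and the linear terms are summed by parts.

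**Lemma 2.1.** *Let (J) hold and $x\in X_\infty(\mathbb R^n)$. Let $t\in[0,T]$, $\sigma>0$ and $w>0$ be such that*
$$
\|x(t)-x(t-s)\|\le ws^\alpha,\qquad\|(M_{s,\sigma}x)(t)\|\le w,\qquad s\in(0,\sigma].\tag{2.7}
$$
*Then $|R_{\varepsilon,\sigma}(t)|\le Cw\,J(x(t),2w\sigma^\alpha)$ for all $\varepsilon\in(0,\sigma)$.*

*Proof.* Take $a=x(t)$, $r_0=w\sigma^\alpha$ and $s_k=2^{-k/\alpha}\sigma$, so that $r_k=ws_k^\alpha$. Put $h(s)=x(t-s)-a$. For $s\in(s_{k+1},s_k]$, we have $\|h(s)\|\le r_k$, and the numerator in $R_{\varepsilon,\sigma}(t)$ equals
$$
\big[V(a+h(s))-V(a)-\langle p_k,h(s)\rangle\big]+\sum_{j\ge k}\langle p_j-p_{j+1},h(s)\rangle .
$$
Since $\int_{s_{k+1}}^{s_k}s^{-1-\alpha}ds=w/(\alpha r_k)$, by (2.4) the bracketed terms contribute at most $Cw\sum_kE_k/r_k$ in absolute value.

The condition $j\ge k$ is equivalent to $s>s_{j+1}$. Therefore the other terms contribute
$$
-\sum_{j\ge0}\big\langle p_j-p_{j+1},(M_{\max\{\varepsilon,s_{j+1}\},\sigma}\,x)(t)\big\rangle .
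$$
By (2.7), this is at most $w\sum_j\|p_j-p_{j+1}\|$ in absolute value. It remains to use (2.5) and (2.6). $\square$

*Proof of (d)$\Rightarrow$(a), (2.2) and (2.3).* Let $x=x_0+I^\alpha\varphi$, $y=V(x)$ and $w=H\|\varphi\|_\infty$. We may assume $w>0$. By (A.2), condition (2.7) holds for all $t$ and $\sigma$. Since $J(a,\rho)\to0$ as $\rho\downarrow0$, Lemma 2.1 and the Cauchy criterion show that $R(t)$ exists.

For $s>T$, we have $x(t-s)=x_0\in B(x(t),r_0)$ with $r_0=wT^\alpha$. By (2.4)–(2.6), the numerator in $R_{T,\infty}(t)$ is at most $12r_0J(x(t),2r_0)$ in absolute value. Together with Lemma 2.1 for $\sigma=T$, this bounds $|R_{\varepsilon,\infty}(t)|$, $\varepsilon<T$, by the right-hand side of (2.3), which is bounded in $t$.

By (2.1), (A.1) and dominated convergence, $M_\varepsilon y$ converges in $L^1$ to the essentially bounded function $\psi=\langle\nabla V(x),\varphi\rangle-R$. By (A.3) and continuity, $y=V(x_0)+I^\alpha\psi$ everywhere. $\square$

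*Proof of (d)$\Rightarrow$(b).* We follow Vainikko's description of $X_C$ [16]. Let $\varphi$ be continuous and $w\in(0,1]$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is a polynomial and $H\|\varphi_2\|_\infty\le w/2$. The function $x_1=I^\alpha\varphi_1$ satisfies $\|\dot x_1(\tau)\|\le L\tau^{\alpha-1}$ for some $L$. Hence, for $0<s\le\theta t$ and $\theta\le1/2$,
$$
\|x_1(t)-x_1(t-s)\|\le2Lt^{\alpha-1}s\le2L\theta^{1-\alpha}s^\alpha,\qquad
\|(M_{s,\theta t}x_1)(t)\|\le CL\theta^{1-\alpha}.
$$
Applying (A.2) to $I^\alpha\varphi_2$, we see that, for all small $\theta$, condition (2.7) holds with $\sigma=\theta t$ for every $t\in(0,T]$.

By (2.1) and Lemma 2.1, $|(M_{\varepsilon,\theta t}y)(t)|\le L_1w$ for $\varepsilon<\theta t$, with $L_1$ independent of $w$, $t$, $\theta$ and $\varepsilon$. Since $w$ is arbitrary, the functions
$$
\psi_\theta(t)=(M_{\theta t}y)(t)=c_\alpha\int_\theta^\infty\frac{y(t)-y(t-t\xi)}{t^\alpha}\,\frac{d\xi}{\xi^{1+\alpha}}
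$$
converge uniformly on $(0,T]$ as $\theta\downarrow0$.

Each $\psi_\theta$ extends continuously to $[0,T]$, because $t^{-\alpha}(y(t)-y(0))$ tends to $\langle\nabla V(x_0),\varphi(0)\rangle/\Gamma(1+\alpha)$ as $t\downarrow0$. Thus the limit is continuous on $[0,T]$. By (a) and (A.1), it equals ${}^CD^\alpha y$ almost everywhere. $\square$

### 2.3. Necessity

We use Whitney's inequality (see [6]). It provides $\kappa_n>0$ such that, for any continuous $V$ and any ball $B(a,r)$, some points $b,b'$ of this ball satisfy
$$
|V(b)+V(b')-2V((b+b')/2)|\ge\kappa_nE(a,r).
$$

**Lemma 2.2.** *Let $V$ be continuous, $a\in\mathbb R^n$, $0<\sigma\le t_*\le T$, $w>0$ and $0<L<J(a,w\sigma^\alpha)$. Then there exist $\varepsilon\in(0,\sigma)$ and a Lipschitz function $z:[0,T]\to\mathbb R^n$, vanishing outside $(t_*-\sigma,t_*)$, such that*
$$
\|{}^CD^\alpha z\|_\infty\le Cw,\qquad|(M_{\varepsilon,\sigma}V(a+z))(t_*)|\ge\frac{c_\alpha\kappa_n}{24\alpha}\,wL .
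$$

*Proof.* Let $s_k=2^{-k/\alpha}\sigma$ and $r_k=ws_k^\alpha$. By (2.5), there is $N$ with $\sum_{k<N}E_k/r_k>L$. For each $k<N$, we build two loops that follow the same route and differ only in where they stop.

Put $V_k(q)=V(a+r_kq)$. Choose $b,b'\in B(0,1)$, with midpoint $\bar b$, such that $|V_k(b)+V_k(b')-2V_k(\bar b)|\ge\kappa_nE_k$. Consider two piecewise linear functions on $[0,1/2]$ whose values at the nodes $j/12$, $j=0,\dots,6$, are
$$
(0,\,b,\,b,\,\bar b,\,b',\,b',\,0)\qquad\text{and}\qquad(0,\,b,\,\bar b,\,\bar b,\,\bar b,\,b',\,0).
$$
They have equal integrals. Continue both to $[1/2,1]$ by the same function $u\mapsto-\gamma(u-1/2)$, where $\gamma$ is the first of them. The resulting functions $[0,1]\to B(0,1)$ are $12$-Lipschitz and vanish at $0$ and $1$. They can be labelled $\gamma_k^\pm$ so that
$$
\int_0^1\gamma_k^\pm\,du=0,\qquad\int_0^1\big(V_k(\gamma_k^+)-V_k(\gamma_k^-)\big)\,du\ge\frac{\kappa_nE_k}{12}.\tag{2.8}
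$$

Define
$$
z_k^\pm(t_*-s)=r_k\gamma_k^\pm\big((s_k/s)^\alpha-1\big),\qquad s\in[s_{k+1},s_k],
$$
and $z_k^\pm=0$ elsewhere. Let $z^\pm=\sum_{k<N}z_k^\pm$ and $\varepsilon=s_N$. The substitution $u=(s_k/s)^\alpha-1$ turns the measure $s^{-1-\alpha}ds$ into $w\,du/(\alpha r_k)$. Hence (2.8) gives
$$
(M_{\varepsilon,\sigma}V(a+z^-))(t_*)-(M_{\varepsilon,\sigma}V(a+z^+))(t_*)\ge\frac{c_\alpha\kappa_n}{12\alpha}\,wL .
$$
So one of $z^\pm$ satisfies the second required inequality.

To prove the first one, let $\varphi_k={}^CD^\alpha z_k^\pm=M_0z_k^\pm$. The function $z_k^\pm$ is bounded by $r_k$ and has Lipschitz constant at most $Cr_k/s_k$. Therefore $\|\varphi_k\|_\infty\le Cr_ks_k^{-\alpha}=Cw$. Further, $\varphi_k(t)=0$ for $t\le t_*-s_k$, and
$$
\varphi_k(t)=-c_\alpha\int_{s_{k+1}}^{s_k}\frac{z_k^\pm(t_*-s)}{(t-t_*+s)^{1+\alpha}}\,ds,\qquad t>t_*-s_{k+1}.
$$
By the first relation in (2.8), $\varphi_k(t_*)=0$. The same formula gives $\|\dot\varphi_k(t)\|\le Cw/s_k$ for $|t-t_*|\le s_{k+1}/2$, and $\|\varphi_k(t)\|\le Cws_k/(t-t_*)$ for $t\ge t_*+s_k$. Consequently,
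$$
\|\varphi_k(t)\|\le Cw\min\Big\{\frac{|t-t_*|}{s_k},\frac{s_k}{|t-t_*|}\Big\},\qquad t\ne t_* .
$$
As $s_k$ is a geometric progression, the sum over $k$ is at most $Cw$. $\square$

*Proof of (c)$\Rightarrow$(d).* Let $t_m=2^{-m}T$ and $\sigma_m=t_m/4$, $m\in\mathbb N$. To any sequence with $\|a_m-a_*\|\le2^{-m}$, associate the continuous function $\bar x$ that equals $a_m$ on $[t_m-\sigma_m,t_m]$, is affine on the gaps between these segments, and is constant on $[t_1,T]$. It is Lipschitz, and $\bar x(0)=a_*$.

By (A.4) and (c), $V(\bar x)$ is continuous, so $V(a_m)\to V(a_*)$. Every convergent sequence has a subsequence of this kind. Hence $V$ is continuous.

Suppose that (J) fails. Then $J(\cdot,1)$ tends to infinity along some sequence converging to a point $a_*$ (infinite values are allowed). The same holds for $J(\cdot,\rho)$ with any $\rho>0$. Passing to a subsequence, we obtain points $a_m$ with
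$$
\|a_m-a_*\|\le2^{-m},\qquad J(a_m,2^{-m}\sigma_m^\alpha)>4^m .
$$
Let $\varepsilon_m$ and $z_m$ be given by Lemma 2.2 for $a_m$, $\sigma_m$, $t_m$, $w=2^{-m}$ and $L=4^m$. The series of continuous functions $\sum{}^CD^\alpha z_m$ converges uniformly, so $x=\bar x+\sum z_m\in X_C(\mathbb R^n)$.

On $[t_m-\sigma_m,t_m]$ we have $x=a_m+z_m$. Therefore $|(M_{\varepsilon_m,\sigma_m}V(x))(t_m)|\to\infty$. By (A.2), this contradicts $V(x)\in X_\infty(\mathbb R)$. Theorem 2.1 is proved. $\square$

## 3. Convex Lyapunov Functions

For convex $V$, the distributional Laplacian $\mu=\Delta V$ is a nonnegative locally finite measure. Let $G_1(r)=\ln(1/r)$ and $G_n(r)=r^{1-n}$ for $n\ge2$, with $G_n(0)=+\infty$ for all $n$.

**Theorem 3.1.** *A convex function $V:\mathbb R^n\to\mathbb R$ has properties (a)–(d) of Theorem 2.1 if and only if the potential*
$$
a\mapsto\int_{B(a,1)}G_n(\|z-a\|)\,\mu(dz)\tag{3.1}
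$$
*is bounded on bounded sets.*

*Proof.* Let $S(a,r)$ be the mean of $V-V(a)$ over the sphere $\partial B(a,r)$. It is nondecreasing in $r$, and $0\le S(a,r)\le2E(a,r)$.

Take $p\in\partial V(a)$ and $U(z)=V(z)-V(a)-\langle p,z-a\rangle\ge0$. For $z\in B(a,r)$, the value $U(z)$ is at most the mean of $U$ over $B(z,r)$. This is at most $2^n$ times its mean over $B(a,2r)$. Hence $E(a,r)\le2^nS(a,2r)$. Thus (J) is equivalent to boundedness of $\int_0^1S(a,r)r^{-2}dr$ on bounded sets.

Let $\omega_n$ be the area of the unit sphere, with $\omega_1=2$. Jensen's formula for subharmonic functions reads $\omega_nS(a,r)=\int_0^r\mu(B(a,s))s^{1-n}ds$. By Fubini's theorem,
$$
\omega_n\int_0^1\frac{S(a,r)}{r^2}\,dr+\omega_nS(a,1)=\int_0^1\frac{\mu(B(a,s))}{s^n}\,ds=\int_{B(a,1)}\int_{\|z-a\|}^1\frac{ds}{s^n}\,\mu(dz).
$$
Since $S(a,1)$ and $\mu(B(a,1))$ are locally bounded in $a$, the theorem follows. $\square$

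## 4. Motions with a Summable Derivative

In this section, equalities between functions hold almost everywhere. For a continuous $V:\mathbb R\to\mathbb R$, the distribution $V''$ is a finite signed measure exactly when $V$ is a difference of two globally Lipschitz convex functions. In this case, let $V'$ be the right derivative and put
$$
\Lambda_V=|V''|(\mathbb R)+\max\{|V'(-\infty)|,|V'(+\infty)|\}.
$$

**Theorem 4.1.** *For a continuous function $V:\mathbb R\to\mathbb R$, the following statements are equivalent:*

*(a) $V(x)\in I^\alpha(L^1)$ for every $x\in I^\alpha(L^1)$;*

*(b) there is $\Lambda\ge0$ such that, for any $x_0\in\mathbb R$ and $\varphi\in L^1$, some $\psi\in L^1$ satisfies*
$$
V(x_0+I^\alpha\varphi)=V(x_0)+I^\alpha\psi,\qquad\|\psi\|_1\le\Lambda\|\varphi\|_1;
$$

*(c) $V$ is a difference of two globally Lipschitz convex functions.*

*In this case the least constant in (b) equals $\Lambda_V$.*

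Constants belong to $I^\alpha(L^1)$, since $I^\alpha(t^{-\alpha})=\Gamma(1-\alpha)$. Hence (b) implies (a).

We will use the following scaling rule. Replacing $y(t)$ by $y(t/\lambda)$ and $(\varepsilon,\sigma)$ by $(\lambda\varepsilon,\lambda\sigma)$ multiplies the $L^1$ norms of $M_{\varepsilon,\sigma}y$ and of the fractional derivative, taken over corresponding intervals, by $\lambda^{1-\alpha}$. In particular, (b) and its constant do not depend on $T$.

### 4.1. Upper Estimate

The next proposition is a form of the known convexity inequality (cf. [1, 9, 11]). It is proved here because the bound on the remainder is needed.

**Proposition 4.1.** *Let $U:\mathbb R^n\to\mathbb R$ be convex and Lipschitz, and let $x=x_0+I^\alpha\varphi$ with $\varphi\in L^1$. Let $p_0\in\partial U(x_0)$, and let $p(t)\in\partial U(x(t))$ be measurable. Then $U(x)=U(x_0)+I^\alpha(\langle p,\varphi\rangle-R)$, where*
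$$
R\ge0,\qquad\int_0^TR\,dt\le\int_0^T\langle p-p_0,\varphi\rangle\,dt .
$$

*Proof.* Subtracting an affine function, we may assume that $p_0=0$ and $U\ge U(x_0)=0$. Let $y=U(x)$ and $R_\varepsilon=\langle p,M_\varepsilon x\rangle-M_\varepsilon y$. By convexity, $R_\varepsilon$ is nonnegative and does not decrease as $\varepsilon\downarrow0$. Moreover,
$$
\int_0^TM_\varepsilon y\,dt=c_\alpha\int_\varepsilon^\infty\frac1{s^{1+\alpha}}\int_{T-s}^Ty(t)\,dt\,ds\ge0 .
$$
Hence $\int_0^TR_\varepsilon\,dt\le\int_0^T\langle p,M_\varepsilon x\rangle\,dt$. By (A.1) and monotone convergence, $R_\varepsilon$ converges in $L^1$ to a function $R$ with the stated bounds. Now apply (A.3). $\square$

*Proof of (c)$\Rightarrow$(b) with $\Lambda=\Lambda_V$.* Write $V=U_1-U_2$, where $U_1''$ and $U_2''$ are the positive and negative parts of $V''$. Let $W=U_1+U_2$. Proposition 4.1, applied to $U_1$ and $U_2$ with right derivatives, gives the required representation with
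$$
\|\psi\|_1\le\int_0^T\big(|V'(x(t))|+|W'(x(t))-W'(x_0)|\big)|\varphi(t)|\,dt .
$$
For $z\ge x_0$, we have $|W'(z)-W'(x_0)|=|V''|((x_0,z])$ and $|V'(z)|\le|V'(+\infty)|+|V''|((z,\infty))$. The case $z<x_0$ is analogous. So the factor at $|\varphi(t)|$ does not exceed $\Lambda_V$. $\square$

### 4.2. Lower Estimate

The test motions are fractional integrals of densities that approximate a Cantor measure of dimension $1-\alpha$.

**Proposition 4.2.** *Let $c=1/(8\Gamma(\alpha))$. For each $K\in\mathbb N$, there is a bounded probability density $f_K$ supported in $[0,1]$ such that $u_K=I^\alpha f_K$, considered on $[0,\infty)$, satisfies*
$$
0\le u_K\le CK,\qquad\int_{\{u_K<cK\}}f_K\,dt\le\frac4K,\tag{4.1}
$$
$$
\int_0^\infty\!\!\int_0^\infty\frac{|u_K(t)-u_K(t-s)|^3}{s^{1+\alpha}}\,ds\,dt\le CK .\tag{4.2}
$$

*Proof.* Define $\rho\in(0,1/2)$ by $\rho^{1-\alpha}=1/2$. Let $\mathcal C_0=[0,1]$ and $\mathcal C_{k+1}=\rho\,\mathcal C_k\cup(1-\rho+\rho\,\mathcal C_k)$. Put $d=\rho^K$, and let $f_K=d^{-\alpha}\mathbf 1_{\mathcal C_K}$ be the uniform density on $\mathcal C_K$. For $k\le K$, each component of $\mathcal C_k$ has length $\rho^k$ and mass $2^{-k}$.

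For $t\in\mathcal C_K$, let $N(t)$ be the number of $k\in\{1,\dots,K\}$ for which the component of $\mathcal C_k$ containing $t$ is the right one in its pair. The corresponding left components are disjoint. Each contributes at least $2^{-k}\rho^{(k-1)(\alpha-1)}=1/2$ to $\Gamma(\alpha)u_K(t)$. Thus $u_K\ge N/(2\Gamma(\alpha))$. With respect to $f_K$, the variable $N$ is binomial with mean $K/2$ and variance $K/4$. Chebyshev's inequality gives the second relation in (4.1).

If $\rho^{k+1}<r\le\rho^k$ with $0\le k<K$, an interval of length $r$ meets at most two components of $\mathcal C_k$. Its mass is therefore at most $4r^{1-\alpha}$. For every $r$, the mass is also at most $\min\{rd^{-\alpha},1\}$. Hence the averages $F_r(t)=r^{-1}\int_{t-r}^tf_K$ satisfy
$$
0\le F_r\le4r^{-\alpha}q(r),\qquad q(r)=\min\{(r/d)^\beta,1,r^{-\beta}\},\qquad\beta=\min\{1-\alpha,\alpha/4\}.
$$
By Fubini's theorem,
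$$
u_K=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty r^{\alpha-1}F_r\,dr .\tag{4.3}
$$
Since $\int_0^\infty q(r)\,dr/r=2/\beta+\ln(1/d)\le CK$, the first relation in (4.1) follows.

In the rest of the proof, norms are taken over $\mathbb R$, and $(\Delta_sF)(t)=F(t)-F(t-s)$. As $\|F_r\|_1=1$, we have $\|F_r\|_3\le Cr^{-2\alpha/3}q(r)^{2/3}$. From the identity $r\Delta_sF_r=s\Delta_rF_s$ we obtain
$$
\|\Delta_sF_r\|_3\le2\min\{\|F_r\|_3,\ (s/r)\|F_s\|_3\}.
$$
Also, $q(r)\le(s/r)^\beta q(s)$ for $r\le s$, and $2\beta<\alpha$. Therefore (4.3) gives
$$
\|\Delta_su_K\|_3\le C\int_0^sr^{\alpha/3-1}q(r)^{2/3}dr+Cs\|F_s\|_3\int_s^\infty r^{\alpha-2}dr\le Cs^{\alpha/3}q(s)^{2/3}.
$$
Thus the left-hand side of (4.2) is at most $C\int_0^\infty q(s)^2\,ds/s\le CK$. $\square$

**Lemma 4.1.** *Let $V:\mathbb R\to\mathbb R$ be continuous. Suppose that*
$$
\int_0^\infty|M_\varepsilon V(x_0+I^\alpha\varphi)|\,dt\le\Lambda\int_0^\infty|\varphi|\,dt\tag{4.4}
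$$
*for all $\varepsilon>0$, $x_0\in\mathbb R$ and bounded measurable $\varphi$ with compact support in $[0,\infty)$. Then $V''$ is a finite measure and $\Lambda_V\le\Lambda$.*

*Proof.* Let $\chi\in C^\infty(\mathbb R)$ satisfy $|\chi|\le1$, vanish on $(-\infty,-L]$ and be constant on $[L,\infty)$, for some $L>0$. We claim that
$$
\Big|\int_{\mathbb R}\chi''V\,dz\Big|\le\Lambda .\tag{4.5}
$$
Inequality (4.4) passes to translates of $V$, and hence to its mollifications. So it suffices to prove (4.5) for smooth $V$.

Put $x_0=-L-1$, $\eta=(2L+1)/(cK)$ and $x=x_0+\eta u_K$. By (4.1), the values of $x$ lie in a segment independent of $K$, and $x\ge L$ outside a set of $f_K$-mass at most $4/K$. For any smooth $U$, formula (2.2) and Taylor's formula give
$$
{}^CD^\alpha U(x)=\eta U'(x)f_K-U''(x)Q+\mathcal E_U,\qquad
Q(t)=\frac{c_\alpha}2\int_0^\infty\frac{|x(t)-x(t-s)|^2}{s^{1+\alpha}}\,ds .
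$$
Here $Q$ is finite by (A.2) and the boundedness of $x$. By (4.2), $\int_0^\infty|\mathcal E_U|\,dt=O(\eta^3K)=O(\eta/K)$ as $K\to\infty$.

Define $W$ by $W''=\chi V''$ and $W=0$ on $(-\infty,-L]$. Let $g=\chi V'-W'$. The terms with $Q$ cancel in the combination
$$
\chi(x)\,{}^CD^\alpha V(x)-{}^CD^\alpha W(x)=\eta g(x)f_K+\chi(x)\mathcal E_V-\mathcal E_W .
$$
Integrate this over $[0,T']$ and let $T'\to\infty$. By (4.4) and (A.1), the integral of the first term on the left is at most $\Lambda\eta$ in absolute value.

The integral of ${}^CD^\alpha W(x)$ equals $(I^{1-\alpha}W(x))(T')$. Since $u_K(t)\to0$ as $t\to\infty$, we have $W(x(t))=0$ for large $t$, so this integral tends to zero. Consequently,
$$
\Big|\int_0^1g(x(t))f_K(t)\,dt\Big|\le\Lambda+O(1/K).
$$
As $g'=\chi'V'$, on $[L,\infty)$ the function $g$ equals the constant $\int\chi'V'\,dz=-\int\chi''V\,dz$. Letting $K\to\infty$, we obtain (4.5).

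For compactly supported $\chi$, inequality (4.5) shows that $V''$ is a finite measure. For general $\chi$, it then reads
$$
\Big|\chi(+\infty)V'(+\infty)-\int\chi(z)\,V''(dz)\Big|\le\Lambda .
$$
Take $\chi$ to be the sum of a compactly supported function and a smooth step far to the right. The supremum over such $\chi$ gives $|V'(+\infty)|+|V''|(\mathbb R)\le\Lambda$. The function $V(-\,\cdot)$ also satisfies (4.4), which gives the same bound with $V'(-\infty)$. $\square$

By scaling and (A.1), statement (b) implies (4.4) with the same $\Lambda$. Hence no constant smaller than $\Lambda_V$ is possible in (b).

### 4.3. From the Inclusion to the Estimate

*Proof of (a)$\Rightarrow$(c).* Let $\mathcal Z$ be the set of continuous compactly supported functions $z=I^\alpha\varphi$ with $\varphi\in L^1(0,\infty)$. Write $[z]=\int_0^\infty|\varphi|\,dt$. We first show that, for some $\Lambda_0$,
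$$
\int_0^\infty|M_\varepsilon V(a+z)|\,dt\le\Lambda_0[z],\qquad a\in\mathbb R,\quad z\in\mathcal Z,\quad\varepsilon>0 .\tag{4.6}
$$

Assume the contrary. For each $m\in\mathbb N$, choose $a$, $z$ and $\varepsilon$ that violate (4.6) with $\Lambda_0=4^m$. The function $y=V(a+z)-V(a)$ is summable, so $M_\sigma y\to0$ in $L^1(\mathbb R)$ as $\sigma\to\infty$. Hence, for large $\sigma$, the support of $z$ lies in $[0,\sigma]$ and
$$
\int_0^{2\sigma}|M_{\varepsilon,\sigma}y|\,dt=\int_0^\infty|M_{\varepsilon,\sigma}y|\,dt>4^m[z].
$$
The first integral involves only the values of $z$ on $[-\sigma,2\sigma]$.

For $N\in\mathbb N$, define $\lambda$ by $N\lambda^{1-\alpha}[z]=2^{-m}$. Place side by side $N$ translates of the function $z(t/\lambda)$, $t\in[-\lambda\sigma,2\lambda\sigma]$. They fill an interval $P_m$ of length $3\sigma N\lambda$, which tends to zero as $N\to\infty$. So we can arrange that
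$$
P_m\subset(2^{-m}T,2^{1-m}T),\qquad|a|\,|P_m|^{1-\alpha}\le2^{-m}.
$$
Let $x_m$ be the sum of these translates and $a\mathbf 1_{P_m}$.

The indicator of a segment $[t_1,t_2]$ is the fractional integral of $\big((t-t_1)_+^{-\alpha}-(t-t_2)_+^{-\alpha}\big)/\Gamma(1-\alpha)$, whose $L^1$ norm is at most $C(t_2-t_1)^{1-\alpha}$. Hence $x_m=I^\alpha\varphi_m$ with $\|\varphi_m\|_1\le C2^{-m}$, and $x=\sum x_m\in I^\alpha(L^1)$.

By (a), $V(x)=I^\alpha\psi$ with $\psi\in L^1$. Since $x=x_m$ on $P_m$, statement (A.1) and the scaling rule give
$$
2\|\psi\|_1\ge\int_{P_m}|M_{\lambda\varepsilon,\lambda\sigma}I^\alpha\psi|\,dt\ge N\lambda^{1-\alpha}4^m[z]=2^m
$$
for every $m$. This contradiction proves (4.6).

Now let $\varphi$ be as in Lemma 4.1. The function $v=I^\alpha\varphi$ is continuous and tends to zero at infinity. For $\delta>0$, put $\Theta_\delta(\xi)=(|\xi|-\delta)_+\operatorname{sign}\xi$. By the implication (c)$\Rightarrow$(b), applied to $\Theta_\delta$ on every segment $[0,T']$, we have $\Theta_\delta(v)\in\mathcal Z$ and $[\Theta_\delta(v)]\le3\int_0^\infty|\varphi|\,dt$.

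Substitute $a=x_0$ and $z=\Theta_\delta(v)$ in (4.6), and let $\delta\downarrow0$. Uniform convergence and Fatou's lemma yield (4.4) with $\Lambda=3\Lambda_0$. Lemma 4.1 now gives (c). Theorem 4.1 is proved. $\square$

## 5. Examples

In all the examples $n=1$.

**Example 1.** Let $V(z)=z^2\sin(1/z)$, $V(0)=0$, and let $|a|\le1$. If $r\ge|a|/2$, then $E(a,r)\le9r^2$. If $r<|a|/2$, then $|V|\le Ca^2$ and $|V''|\le C/a^2$ on $B(a,r)$, so $E(a,r)\le C\min\{a^2,r^2/a^2\}$. Splitting the integral at $r=a^2$, we get $J(a,1)\le C$. Away from the origin $V$ is smooth, so (J) holds. Thus $V$ preserves continuity of the Caputo derivative, although $V'$ is discontinuous.

**Example 2.** The function
$$
V(z)=\int_0^{|z|}\frac{d\xi}{\ln(3+1/\xi)}
$$
is convex, Lipschitz, positive definite and continuously differentiable. However, $E(0,r)\ge V(r)/2\ge r/(4\ln(3+2/r))$, so $J(0,1)=\infty$. By Theorem 2.1, the system ${}^CD^\alpha x=u(t)$ has a motion, generated by a continuous control, along which $V(x)\notin X_\infty(\mathbb R)$. In particular, the Lipschitz condition on $\nabla V$ in [11, Lemma 3.1] cannot be replaced by continuity.

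**Example 3.** Let $d_k=\exp(-2^k)$, $P_k=[2^{-k},2^{-k}+d_k]$ and $V''=\sum_{k\ge2}2^{-k}d_k^{-1}\mathbf 1_{P_k}$. A point $a$ lies within the distance $2^{-k-3}$ of $P_k$ for at most one $k$. That segment contributes at most $2^{-k}(1+\ln(2/d_k))\le2$ to potential (3.1). The others contribute at most $\sum_k2^{-k}(k+3)\ln2$. So this convex function satisfies (J).

The modulus of continuity of $V'$ is at least $2^{-k}$ on $[d_k,d_{k-1}]$, and $\ln(d_{k-1}/d_k)=2^{k-1}$. Hence its Dini integral diverges. Dini continuity of the gradient is therefore not necessary even for convex functions.

**Example 4.** The function $\sin z$ preserves $X_\infty(\mathbb R)$ but not $I^\alpha(L^1)$. The function $|z|$ preserves $I^\alpha(L^1)$ but not $X_\infty(\mathbb R)$. Its best constant in Theorem 4.1 equals $3$ for every $\alpha\in(0,1)$, whereas for the first derivative the corresponding constant is $1$.

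## 6. Conclusion

For motions with a bounded or continuous Caputo derivative of an order $\alpha\in(0,1)$, condition (J) describes all functions of the state that keep a motion in its class, and chain rule (2.2) holds for each of them. Convexity determines the sign of the remainder in this rule, but it is neither necessary nor sufficient for the remainder to be bounded.

For scalar motions with a summable derivative, the continuous functions that preserve the class are exactly the differences of Lipschitz convex functions. For $n\ge2$, Proposition 4.1 shows that such differences still preserve $I^\alpha(L^1)$. Whether they are the only ones is not settled here.
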